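# Exponentially small Bogoliubov–de Gennes eigenvalues of antiferromagnetic spin-1 condensates in convex traps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how close to zero the nonzero Bogoliubov–de Gennes (BdG) eigenvalues of an antiferromagnetic spin-1 condensate can be in a convex trap, in two or three dimensions. Firstly, we show that for positive couplings the nullspace conjectured by Li, Li, Xie and Zhang is correct exactly when the magnetization $M$ is nonzero. Secondly, given a coupling ratio $0<\beta_s/\beta_n<1$, a magnetization $0<|M|<1$ and an integer $k$, we construct a smooth uniformly convex function $U$ with the following property. In the trap $U(\varepsilon x,\mathbf y)$, with $\beta_n=1/\varepsilon$ and $\varepsilon$ small, at least $k$ positive BdG eigenvalues lie below $e^{-c/\varepsilon}$. They arise because the minority component of the ground state breaks into at least $k+1$ clouds, although the components are miscible. Finally, we prove the lower bound $e^{-C/\varepsilon}$ in the same regime for every smooth uniformly convex $U$ with bounded Hessian, so the example is optimal up to the constant in the exponent.

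## 1. Introduction

In an optical trap, the three hyperfine states of a spin-1 Bose–Einstein condensate (BEC) can be populated together. The condensate is then described by a wave function $\Psi=(\psi_1,\psi_0,\psi_{-1})^\top$ with energy
$$
\mathcal E(\Psi)=\int_{\mathbb R^d}\Big\{\frac12|\nabla\Psi|^2+V|\Psi|^2+\frac{\beta_n}2|\Psi|^4+\frac{\beta_s}2|\Psi^{\mathsf H}\mathbf S\Psi|^2\Big\}\,d\mathbf x .
$$
Here $\mathbf S$ is the triple of spin-1 matrices, and the trap $V$ is smooth and tends to infinity. A ground state minimizes $\mathcal E$ at mass $\|\Psi\|^2=1$ and magnetization $\|\psi_1\|^2-\|\psi_{-1}\|^2=M$, where $\|\cdot\|$ is the $L^2$ norm.

Throughout, we consider the antiferromagnetic case $\beta_n,\beta_s>0$ with $|M|<1$. There is then a ground state $\Phi_g=(\phi_1,0,\phi_{-1})^\top$, where $(\phi_1,\phi_{-1})$ is the unique positive minimizer of
$$
E_0=\int\Big\{\sum_{j=\pm1}\Big(\frac12|\nabla\phi_j|^2+V\phi_j^2+\frac{\beta_n+\beta_s}2\phi_j^4\Big)+(\beta_n-\beta_s)\phi_1^2\phi_{-1}^2\Big\},\qquad \|\phi_{\pm1}\|^2=\frac{1\pm M}2 . \tag{1.1}
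$$
Its components are smooth and vanish at infinity. For $M\ne0$ it is the only ground state up to constant phases [2, 3, 4]. The functional (1.1) is strictly convex in the densities, so the two components are miscible.

The collective excitations around $\Phi_g$ solve the BdG equations. Li, Li, Xie and Zhang [1] developed a Fourier spectral eigensolver for them that makes use of the nullspace of the BdG operator. In the antiferromagnetic case they conjectured the form of this nullspace [1, Remark 2.2], and their error analysis uses coercivity on its complement [1, Section 3.4]. We ask how far these statements can be made quantitative: how well is the nullspace separated from the rest of the spectrum?

A multi-well trap has tunnelling modes, so the question is of interest for convex traps. For one component, convexity rules out tunnelling. If $D^2V\ge\gamma^2\mathbf I$, the spectral gap of $-\frac12\Delta+V$ is at least $\gamma$ [5]; see also [6]. For convex $V$, the scalar Gross–Pitaevskii ground state is log-concave [7]. In mixtures, Roy, Gautam and Angom [8] found an additional soft mode numerically when one species splits in two, but this requires phase separation. Bourni et al. [9] obtained arbitrarily small gaps on thin convex domains of hyperbolic space, where the curvature creates an effective double well. We borrow their idea of a thin geometry. To our knowledge, no such example was known for a miscible condensate in a convex Euclidean trap.

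We work with cigar-shaped traps. Let $d\in\{2,3\}$, $n=d-1$ and $\mathbf x=(x,\mathbf y)\in\mathbb R\times\mathbb R^n$. We call a smooth function $U$ *admissible* if $c\mathbf I\le D^2U\le C\mathbf I$ for some $c,C>0$, and we set
$$
V(x,\mathbf y)=U(\varepsilon x,\mathbf y),\qquad \beta_n=1/\varepsilon,\qquad \beta_s=\tau/\varepsilon,\qquad 0<\varepsilon\le1 . \tag{1.2}
$$
For harmonic $U$, the axial dipole eigenvalue in [1, Theorem 2.2] is proportional to $\varepsilon$. Below, $c$ and $C$ denote positive constants independent of $\varepsilon$.

The contributions of this paper are threefold:

1. We show that the conjectured nullspace is correct for $M\neq0$ and misses one direction for $M=0$. This step is elementary.
2. For every $0<\tau<1$, $0<|M|<1$ and $k\ge1$, we construct an admissible $U$ for which at least $k$ positive BdG eigenvalues are at most $e^{-c/\varepsilon}$ when $\varepsilon$ is small. This is the main result.
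3. For every admissible $U$ and $0<\tau\le1$, we prove the lower bound $e^{-C/\varepsilon}$. In 3D we improve it to $c\varepsilon^2$ when $M=0$ or $\tau=1$.

The construction rests on a sign change. Raising the trap far from its axis depletes the majority component, and we show that this *lowers* the energy of a minority atom. Hence some positive perturbations of the trap are invisible to the minority component at first order, and they can supply all the convexity.

The paper is organized as follows. Section 2 introduces the BdG equations and their basic properties. Section 3 constructs the example, and Section 4 proves the lower bounds. Section 5 contains conclusions and open cases.

## 2. The BdG equations and their properties

### 2.1. The Bogoliubov–de Gennes equations

Let $\rho=\phi_1^2+\phi_{-1}^2$ and $\rho_z=\phi_1^2-\phi_{-1}^2$. The Euler–Lagrange equations of (1.1) are $H_{\pm1}\phi_{\pm1}=0$, where
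$$
H_{\pm1}=-\tfrac12\Delta+V+\beta_n\rho\pm\beta_s\rho_z-\mu_{\pm1}.
$$
Since $\phi_j>0$, we have the ground state representation
$$
\langle H_j(\chi\phi_j),\chi\phi_j\rangle=\frac12\int\phi_j^2|\nabla\chi|^2,\qquad j=\pm1, \tag{2.1}
$$
whenever $\chi\phi_j$ has finite energy. Thus $H_j\ge0$ and $\operatorname{null}(H_j)=\operatorname{span}\{\phi_j\}$.

In the linear response form of [1], with $\mu_0=(\mu_1+\mu_{-1})/2$, the BdG equations read
$$
\mathcal H_-\mathbf g=\omega\mathbf f,\qquad \mathcal H_+\mathbf f=\omega\mathbf g . \tag{2.2}
$$
Here $\mathcal H_-=\operatorname{diag}(H_1,H_0,H_{-1})$ and $\mathcal H_+=\mathcal H_-+2\mathcal B$, with
$$
H_0=\tfrac12(H_1+H_{-1})+\beta_s(\phi_1-\phi_{-1})^2, \tag{2.3}
$$
$$
\langle\mathcal B\mathbf f,\mathbf f\rangle=\int\beta_n|\phi_1f_1+\phi_{-1}f_{-1}|^2+\beta_s|\phi_1f_1-\phi_{-1}f_{-1}|^2+2\beta_s\phi_1\phi_{-1}|f_0|^2 .
$$
Both $\mathcal H_\pm$ have compact resolvent, and $0\le\mathcal B\le(\beta_n+\beta_s)\|\rho\|_\infty$.

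### 2.2. Nullspace

**Theorem 2.1 (Nullspace).** *The operator $\mathcal H_+$ is positive definite and $\mathcal H_-$ is positive semidefinite. If $M\ne0$, then*
$$
\operatorname{null}(\mathcal H_-)=\operatorname{span}\{(\phi_1,0,0)^\top,(0,0,\phi_{-1})^\top\}.
$$
*If $M=0$, the nullspace is spanned by these two vectors and $(0,\phi_1,0)^\top$.*

*Proof.* All terms in (2.3) are nonnegative. A null vector of $H_0$ is therefore a multiple of $\phi_1$ that vanishes wherever $\phi_1\ne\phi_{-1}$. So $H_0$ has a kernel exactly when $\phi_1\equiv\phi_{-1}$. By uniqueness in (1.1), this happens exactly when $M=0$. Finally, $\mathcal B$ is multiplication by a pointwise positive definite matrix, so $\mathcal H_+$ has no kernel. ∎

For $M\ne0$ this is the statement conjectured in [1]. The extra vector at $M=0$ reflects the known family of ground states in [3, Theorem 4.2].

### 2.3. Analytical properties

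Let $\omega_1\le\omega_2\le\cdots$ be the positive eigenvalues of (2.2), and let $\nu_1\le\nu_2\le\cdots$ be the positive eigenvalues of $\mathcal H_-$, both counted with multiplicity. The next lemma is a consequence of the usual minimization principle for linear response problems (cf. [10]).

**Lemma 2.1 (Comparison).** *For every $\ell\geq1$, we have $\nu_\ell^2\le\omega_\ell^2\le\nu_\ell(\nu_\ell+2\|\mathcal B\|)$.*

*Proof.* Let $\mathbb X=\operatorname{null}(\mathcal H_-)^\perp$. If (2.2) holds with $\omega\ne0$, then $\mathbf f\in\mathbb X$ and
$$
\langle\mathcal H_+\mathbf f,\mathbf f'\rangle=\omega^2\langle\mathcal H_-^{-1}\mathbf f,\mathbf f'\rangle\qquad\text{for all }\mathbf f'\in\mathbb X\text{ of finite energy}.
$$
Conversely, a solution $\mathbf f\in\mathbb X$ of this problem gives a solution of (2.2) with $\mathbf g=\mathcal H_+\mathbf f/\omega$. Substituting $\mathbf f=\mathcal H_-^{1/2}\mathbf w$, we see that the $\omega_\ell^2$ are the eigenvalues on $\mathbb X$ of the form
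$$
\|\mathcal H_-\mathbf w\|^2+2\langle\mathcal B\mathcal H_-^{1/2}\mathbf w,\mathcal H_-^{1/2}\mathbf w\rangle .
$$
This form lies between $\mathcal H_-^2$ and $\mathcal H_-^2+2\|\mathcal B\|\mathcal H_-$, so the min-max principle applies. ∎

Adding a constant to $U$ changes neither $\Phi_g$ nor $\mathcal H_\pm$. The normalization in the next lemma is therefore harmless.

**Lemma 2.2 (Uniform bounds).** *Let $U$ be admissible with $\min U=0$, and let $0<\tau\le1$. In the family (1.2),*
$$
0\le\mu_{\pm1}\le C,\qquad\int V\rho\le C,\qquad\|\mathcal B\|\le(\beta_n+\beta_s)\|\rho\|_\infty\le C .
$$

*Proof.* Trial functions proportional to $\sqrt\varepsilon\,\theta(\varepsilon x,\mathbf y)$, with a fixed $\theta\in C_c^\infty$, give $E_0\le C$. All terms of (1.1) are nonnegative. Hence $\int V\rho\le C$, and testing $H_j\phi_j=0$ with $\phi_j$ gives $0\le\mu_j\|\phi_j\|^2\le2E_0$. At a maximum point of $\phi_j$, the equation gives $(\beta_n+\beta_s)\phi_j^2\le\mu_j$. ∎

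## 3. Soft modes in a convex trap

Exchanging the two components reverses the sign of $M$. We may therefore take $M>0$, so that $\phi_{-1}$ is the minority component.

**Theorem 3.1 (Exponentially small eigenvalues).** *Let $d\in\{2,3\}$, $0<\tau<1$, $0<M<1$, $k\ge1$ and $0<\delta<1$. There is a smooth function $U$ with*
$$
\operatorname{diag}\big(c,(1-\delta)\mathbf I_n\big)\le D^2U\le\operatorname{diag}\big(C,(1+\delta)\mathbf I_n\big) \tag{3.1}
$$
*such that the following holds in the family (1.2) for all sufficiently small $\varepsilon$.*

*(i) There are disjoint intervals $\Omega_0<J_1<\Omega_1<\dots<J_k<\Omega_k$, with lengths in $[c,C]$, such that*
$$
\int_{\{\varepsilon x\in\Omega_i\}}\phi_{-1}^2\ge c,\qquad\int_{\{\varepsilon x\in J_i\}}\phi_{-1}^2\le e^{-c/\varepsilon}.
$$
*In particular, $\phi_{-1}$ is not log-concave.*

*(ii) $0<\nu_k\le\omega_k\le e^{-c/\varepsilon}$.*

The proof needs several preparations. We first study one cross-section of the trap, then assemble the cross-sections, and finally compare the result with the true ground state.

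### 3.1. The transverse problem

Put $\kappa=(1-\tau)/(1+\tau)\in(0,1)$. Let $h=-\frac12\Delta_{\mathbf y}+\frac12|\mathbf y|^2$ on $\mathbb R^n$; its lowest eigenvalue is $n/2$. For real $w\in L^\infty(\mathbb R^n)$, real numbers $\lambda_{\pm1}$ and a real pair $v=(v_1,v_{-1})$, define
$$
\mathcal F_w(v)=\sum_{j=\pm1}\langle(h+w-\lambda_j)v_j,v_j\rangle+\frac12\int q(v^2),
$$
where $v^2=(v_1^2,v_{-1}^2)$ and $q(r)=r_1^2+r_{-1}^2+2\kappa r_1r_{-1}$. We also write
$$
h_j[v]=h+w-\lambda_j+v_j^2+\kappa v_{-j}^2 .
$$

**Lemma 3.1 (Transverse minimizer).** *The functional $\mathcal F_w$, with no mass constraint, has a unique nonnegative minimizer $v^w$. It is the only nonnegative pair satisfying*
$$
h_j[v]\ge0,\qquad h_j[v]v_j=0,\qquad j=\pm1. \tag{3.2}
$$
*For every real pair $u$,*
$$
\mathcal F_w(u)\ge\mathcal F_w(v^w)+\tfrac{1-\kappa}2\|u^2-(v^w)^2\|^2 . \tag{3.3}
$$
*The minimizer is bounded in the form domain of $h$ when $(w,\lambda_1,\lambda_{-1})$ is bounded in $L^\infty\times\mathbb R^2$, and $(v^w)^2\in L^1\cap L^2$ depends continuously on these data. Also, $v^w=0$ if $w\ge\max_j\lambda_j$. The corresponding statements hold for the one-component functional $\mathcal F_w(\cdot,0)$.*

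The proof is the standard convexity argument and is given in Appendix A.

From now on let $\lambda_1>n/2$, and let $\varphi_w$ be the nonnegative minimizer of $\mathcal F_w(\cdot,0)$. Then $\varphi:=\varphi_0$ is positive and $(h+\varphi^2)\varphi=\lambda_1\varphi$. We *define* $\lambda_{-1}$ as the lowest eigenvalue of $h+\kappa\varphi^2$, with normalized eigenfunction $\psi>0$. Since $0<\kappa<1$,
$$
n/2<\lambda_{-1}<\lambda_1 . \tag{3.4}
$$
Let $\Lambda(w)$ be the lowest eigenvalue of $h+w+\kappa\varphi_w^2-\lambda_{-1}$, so that $\Lambda(0)=0$. By (3.2),
$$
\begin{aligned}
\Lambda(w)\ge0&\ \Longrightarrow\ v^w=(\varphi_w,0)\ \text{ and }\ h_{-1}[v^w]\ge\Lambda(w),\\
\Lambda(w)<0&\ \Longrightarrow\ v^w_{-1}\ne0 .
\end{aligned} \tag{3.5}
$$
Thus the sign of $\Lambda$ decides whether the minority component is present in a cross-section.

### 3.2. The response kernel

**Lemma 3.2 (Sign change).** *There is a continuous integrable function $K$ on $\mathbb R^n$ such that*
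$$
\Lambda(w)=\int Kw+O(\|w\|_\infty^2)\qquad\text{as }\|w\|_\infty\to0,
$$
*and $K$ takes both positive and negative values.*

*Proof.* We have $h+\varphi^2-\lambda_1\ge0$, so $A=h+3\varphi^2-\lambda_1$ is positive definite. The domain $D(h)$ embeds in $H^2(\mathbb R^n)$, whose elements are bounded, continuous and vanish at infinity. By the implicit function theorem in $D(h)$, the equation $(h+w+f^2-\lambda_1)f=0$ has a solution $f$ near $\varphi$ that depends smoothly on small $w\in L^\infty$.

The operator in this equation is a small bounded perturbation of $h+\varphi^2-\lambda_1$. Its eigenvalue $0$ is therefore still the lowest one. Hence $f>0$, and $f=\varphi_w$ by Lemma 3.1. Thus
$$
\varphi_w=\varphi-A^{-1}(w\varphi)+O(\|w\|_\infty^2)\quad\text{in }D(h).
$$
First-order perturbation theory for the simple eigenvalue $\Lambda(w)$ now gives the expansion, with
$$
K=\psi^2-2\kappa\varphi p,\qquad p=A^{-1}(\varphi\psi^2).
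$$
Here $p>0$, because the inverse of a positive definite Schrödinger operator is positivity improving.

*Positive values.* Since $A\varphi=2\varphi^3$,
$$
\int K\varphi^2=\int\varphi^2\psi^2-\kappa\langle A\varphi,p\rangle=(1-\kappa)\int\varphi^2\psi^2>0 .
$$

*Negative values.* For $G_\alpha=|\mathbf y|^\alpha e^{-|\mathbf y|^2/2}$ and $\mathbf y\neq0$, a direct computation gives
$$
hG_\alpha=\Big(\alpha+\frac n2-\frac{\alpha(\alpha+n-2)}{2|\mathbf y|^2}\Big)G_\alpha .
$$
By (3.4), we can choose $\lambda_{-1}-n/2<\alpha<\alpha'<\lambda_1-n/2$. Since $\varphi\to0$ at infinity, outside a large ball we have
$$
(h+\kappa\varphi^2-\lambda_{-1})G_\alpha\ge0,\qquad(h+\varphi^2-\lambda_1)G_{\alpha'}\le0,\qquad AG_{\alpha'}\le0 ,
$$
and the potentials of these three operators are positive there. The first operator annihilates $\psi$, the second annihilates $\varphi$, and $Ap\ge0$. All the functions involved vanish at infinity. The maximum principle outside the ball therefore gives
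$$
\psi\le CG_\alpha,\qquad\varphi\ge cG_{\alpha'},\qquad p\ge cG_{\alpha'} .
$$
Hence $\psi^2/(\varphi p)\to0$, and $K<0$ for all large $|\mathbf y|$. ∎

### 3.3. Construction of the trap

We write $X=\varepsilon x$. For a trap $U$, set
$$
w_X=U(X,\cdot)-\tfrac12|\mathbf y|^2,\qquad v(X,\mathbf y)=v^{w_X}(\mathbf y).
$$

**Lemma 3.3 (The trap).** *There exist $\lambda_1>n/2$ and a smooth $U$ satisfying (3.1), with $X\mapsto w_X$ continuous into $L^\infty$, such that:*

*(a) $v$ vanishes for large $|X|$, and $\int_{\mathbb R^d}v_{\pm1}^2=(1+\tau)(1\pm M)/2$;*

*(b) there are disjoint compact intervals $\Omega_0<\Gamma_1<\Omega_1<\dots<\Gamma_k<\Omega_k$ of positive length such that $v_{-1}(X,\cdot)\ne0$ for $X\in\Omega_i$, and $h_{-1}[v(X,\cdot)]\ge c$ for $X\in\Gamma_i$.*

*Proof.* **Step 1: choice of $\lambda_1$.** Define
$$
\mathcal D(w)=(1-M)\|v_1^w\|^2-(1+M)\|v_{-1}^w\|^2 .
$$
For the data $\lambda_1=\lambda_{-1}=n/2$ and $w\equiv-1$, the minimizer is nonzero, and its two components coincide by uniqueness. Hence $\mathcal D(-1)<0$ for these data. By (3.4) and continuity, we can fix $\lambda_1>n/2$ so close to $n/2$ that
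$$
\mathcal D(-1)<0<\mathcal D(0)=(1-M)\|\varphi\|^2 . \tag{3.6}
$$

**Step 2: a convex family.** By Lemma 3.2, there are $W,Z\in C_c^\infty(\mathbb R^n)$ with
$$
W\ge0,\qquad\int K(1+W)=0,\qquad\int KZ=1 . \tag{3.7}
$$
Indeed, we take $W$ supported where $K$ has the sign opposite to $\int K$, or $W=0$ if $\int K=0$.

Fix intervals ordered as in (b) inside $(0,1)$. Choose $F\in C_c^\infty(0,1)$, negative on the $\Omega_i$ and positive on the $\Gamma_i$, so small that $\|F''\|_\infty\|Z\|_\infty\le\frac14$. Choose $0\le\zeta\in C_c^\infty(\mathbb R)$, equal to $1$ on $[0,1]$ and varying so slowly that $\|2\zeta'+\zeta''\|_\infty\|W\|_\infty\le\frac14$. Let $I$ be a compact interval containing $\operatorname{supp}\zeta$, and put
$$
P(X,\mathbf y)=e^X\zeta(X)W(\mathbf y)+F(X)Z(\mathbf y).
$$
For $\eta>0$, let $\mathcal A_\eta$ be the convex set of smooth functions $a$ on $\mathbb R$ with $a=\eta e^X$ on $I$ and $0<\inf a''\le\sup a''<\infty$. For $a\in\mathcal A_\eta$, define
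$$
U(X,\mathbf y)=\tfrac12|\mathbf y|^2+a(X)+\eta P(X,\mathbf y). \tag{3.8}
$$

For $X\notin I$, we have $D^2U=\operatorname{diag}(a'',\mathbf I_n)$. For $X\in I$, the condition $W\ge0$ gives
$$
\partial_X^2U=\eta e^X\big[1+(\zeta+2\zeta'+\zeta'')W\big]+\eta F''Z\ge\tfrac12\eta e^X .
$$
On a vector $(\xi,\boldsymbol\xi')$, the remaining entries of $\eta D^2P$ contribute at most
$$
C\eta\big(|\xi||\boldsymbol\xi'|+|\boldsymbol\xi'|^2\big)\le\delta|\boldsymbol\xi'|^2+C_\delta\eta^2\xi^2
$$
in absolute value, for small $\eta$. Therefore (3.1) holds for all small $\eta$ and every $a\in\mathcal A_\eta$.

For $X\in[0,1]$, we have $w_X=\eta\,[e^X(1+W)+F(X)Z]$. By (3.7) and Lemma 3.2,
$$
\Lambda(w_X)=\eta F(X)+O(\eta^2)
$$
uniformly on $[0,1]$. By (3.5), property (b) holds for all small $\eta$ and every $a\in\mathcal A_\eta$.

**Step 3: the magnetization.** We seek $a\in\mathcal A_\eta$ with $\mathcal I(a):=\int\mathcal D(w_X)\,dX=0$. Outside $I$, the function $w_X$ is the constant $a(X)$. On constants $\ge-1$, the function $\mathcal D$ is bounded, and it vanishes on constants $\ge\lambda_1$.

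Choose $a^+\in\mathcal A_\eta$ with $a^+\ge-1$ everywhere and $a^+\ge\lambda_1$ at distance at least $\eta$ from $I$. Then $\mathcal I(a^+)\to|I|\,\mathcal D(0)>0$ as $\eta\to0$. Fix $\eta$ so small that Step 2 applies and $\mathcal I(a^+)>0$.

By (3.6), there is $\sigma\in(0,1)$ such that $\mathcal D\le-c$ on constants in $[-1,-1+\sigma]$. The function $\eta e^X$ has positive slope at the left end of $I$. We can therefore continue it convexly to the left so that it descends into $(-1,-1+\sigma)$, stays there along an interval of any prescribed length $T$, and then rises. This can be done within $\mathcal A_\eta$, and with the rest of the set $\{a<\lambda_1\}$ of length bounded independently of $T$. For large $T$ we obtain $a^-\in\mathcal A_\eta$ with $\mathcal I(a^-)\le C-cT<0$.

By Lemma 3.1 and dominated convergence, $\mathcal I$ is continuous on the segment from $a^-$ to $a^+$. Hence it vanishes at some $a$ on this segment. For this $a$,
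$$
(1-M)\int v_1^2=(1+M)\int v_{-1}^2>0 .
$$

**Step 4: the mass.** Replacing $U(X,\mathbf y)$ by $U(X/s,\mathbf y)$ multiplies both masses by $s$. It preserves (3.1) and (b), with new constants and dilated intervals. A suitable $s>0$ gives (a). ∎

### 3.4. Convergence analysis

Fix the trap of Lemma 3.3, and rescale the true ground state by
$$
u_j(X,\mathbf y)=\sqrt{(1+\tau)/\varepsilon}\;\phi_j(X/\varepsilon,\mathbf y).
$$
Then $u$ has the same masses as $v$. By (1.1), among pairs with these masses it minimizes
$$
\mathcal G(u)=\frac{\varepsilon^2}2\|\partial_Xu\|^2+\int\mathcal F_{w_X}(u(X,\cdot))\,dX .
$$
Until the end of the proof of Theorem 3.1, norms and operators refer to the variables $(X,\mathbf y)$.

**Lemma 3.4 (Error estimate).** *We have $\|u^2-v^2\|_{L^2(\mathbb R^d)}^2\le C\varepsilon$, and $\mu_j\to\lambda_j$ as $\varepsilon\to0$.*

*Proof.* Take an even $\theta\in C_c^\infty(\mathbb R)$ with $\|\theta\|=1$, and let $\theta_\ell=\ell^{-1/2}\theta(\cdot/\ell)$. Define $\tilde v_j=(\theta_\ell^2*v_j^2)^{1/2}$, with convolution in $X$. This pair has the right masses. By the Cauchy–Schwarz inequality,
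$$
|\partial_X\tilde v_j|^2\le(\theta_\ell')^2*v_j^2,\qquad|\nabla_{\mathbf y}\tilde v_j|^2\le\theta_\ell^2*|\nabla_{\mathbf y}v_j|^2 .
$$
Jensen's inequality gives $\int q(\tilde v^2)\le\int q(v^2)$. Since $\theta$ is even and $\partial_X^2U\le C$, we also have $\theta_\ell^2*U\le U+C\ell^2$. Therefore
$$
\mathcal G(u)\le\mathcal G(\tilde v)\le\int\mathcal F_{w_X}(v(X,\cdot))\,dX+C(\varepsilon^2\ell^{-2}+\ell^2).
$$
Take $\ell=\sqrt\varepsilon$ and integrate (3.3) over $X$. This proves the first claim.

Since $|u_j-v_j|^2\le|u_j^2-v_j^2|$, it follows that $u_j\to v_j$ in $L^4$. Choose $\chi\in C_c^\infty(\mathbb R^d)$ with $\int v_j\chi\ne0$. The equation for $u_j$ gives
$$
\mu_j\int u_j\chi=\int u_j\Big(-\frac{\varepsilon^2}2\partial_X^2-\frac12\Delta_{\mathbf y}+U+u_j^2+\kappa u_{-j}^2\Big)\chi .
$$
By (3.2), the right-hand side tends to $\lambda_j\int v_j\chi$. Hence $\mu_j\to\lambda_j$. ∎

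This estimate is not pointwise. Its rate is nevertheless just sufficient to find a tunnelling barrier inside each $\Gamma_i$.

**Lemma 3.5 (Barriers).** *For small $\varepsilon$, each $\Gamma_i$ contains an interval $J_i$ with $|J_i|\ge c$ and $\int_{J_i\times\mathbb R^n}u_{-1}^2\le Ce^{-c/\varepsilon}$.*

*Proof.* Let $r=u_{-1}^2-v_{-1}^2+\kappa(u_1^2-v_1^2)$. Then $\|r\|^2\le C\varepsilon$ by Lemma 3.4, and
$$
H_{-1}=-\frac{\varepsilon^2}2\partial_X^2+h_{-1}[v(X,\cdot)]+r+\lambda_{-1}-\mu_{-1}.
$$
For $X\in\Gamma_i$ we have both $h_{-1}\ge c$ and $h_{-1}\ge-\frac12\Delta_{\mathbf y}-C$. A convex combination of these bounds gives $\langle h_{-1}g,g\rangle\ge4c_1\|g\|_{H^1(\mathbb R^n)}^2$ for some $c_1\in(0,\frac12]$. Since $n\le2$, the inequality $\|g\|_{L^4}^2\le C\|g\|_{H^1}\|g\|$ holds on $\mathbb R^n$. Thus
$$
\Big|\int r(X,\cdot)g^2\,d\mathbf y\Big|\le c_1\|g\|_{H^1}^2+C_1\|r(X,\cdot)\|^2\|g\|^2 .
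$$

Divide $\Gamma_i$ into $m$ equal parts, where $m$ is large but independent of $\varepsilon$. On one of them, say $\Gamma'$,
$$
C_1\int_{\Gamma'}\|r(X,\cdot)\|^2\,dX\le C_1C\varepsilon/m\le c_1\varepsilon .
$$
Let $f$ have finite energy and be supported in $\Gamma'\times\mathbb R^n$. Then
$$
\sup_X\|f(X,\cdot)\|^2\le2\|f\|\|\partial_Xf\|\le\varepsilon^{-1}\big(\|f\|^2+\varepsilon^2\|\partial_Xf\|^2\big).
$$
For small $\varepsilon$ we also have $|\lambda_{-1}-\mu_{-1}|\le c_1$. Combining these bounds,
$$
\langle H_{-1}f,f\rangle\ge\frac{\varepsilon^2}2\|\partial_Xf\|^2+2c_1\|f\|^2-c_1\big(\|f\|^2+\varepsilon^2\|\partial_Xf\|^2\big)\ge c_1\|f\|^2 . \tag{3.9}
$$

We now use an Agmon weight [11]. Let $\alpha=\sqrt{c_1/2}$ and
$$
\chi(X)=\exp\big(\alpha\operatorname{dist}(X,\mathbb R\setminus\Gamma')/\varepsilon\big)-1 .
$$
Applying (3.9) and (2.1) to $f=\chi u_{-1}$, we get
$$
c_1\int\chi^2u_{-1}^2\le\frac{\varepsilon^2}2\int(\chi')^2u_{-1}^2\le\frac{c_1}2\int(\chi^2+1)u_{-1}^2 .
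$$
Thus $\int\chi^2u_{-1}^2\le\int u_{-1}^2\le C$. Take $J_i$ to be the middle third of $\Gamma'$, where $\chi\ge e^{c/\varepsilon}-1$. ∎

**The proof of Theorem 3.1.** By Lemma 3.3(b) and Lemma 3.4, $\int_{\Omega_i\times\mathbb R^n}u_{-1}^2\ge c$ for small $\varepsilon$. Together with Lemma 3.5, this gives the estimates in (i). They show that the marginal $\int u_{-1}^2\,d\mathbf y$ is not unimodal. Marginals of log-concave functions are log-concave [5], so $\phi_{-1}$ is not log-concave.

For $\mathbf b=(b_0,\dots,b_k)\in\mathbb R^{k+1}$, let $\chi_{\mathbf b}(X)$ be the continuous function that is affine on each $J_i$ and equals $b_i$ on the component of $\mathbb R\setminus\bigcup_lJ_l$ containing $\Omega_i$. By (2.1),
$$
\|\chi_{\mathbf b}u_{-1}\|^2\ge c|\mathbf b|^2,\qquad\langle H_{-1}(\chi_{\mathbf b}u_{-1}),\chi_{\mathbf b}u_{-1}\rangle\le Ce^{-c/\varepsilon}|\mathbf b|^2 .
$$
So $H_{-1}$ has at least $k+1$ eigenvalues below $Ce^{-c/\varepsilon}$, and exactly one of them is zero. Hence $\nu_k\le Ce^{-c/\varepsilon}$. Lemmas 2.1 and 2.2 give (ii), after decreasing $c$. ∎

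### 3.5. Applications

In 3D, the large couplings in (1.2) can be scaled away.

**Corollary 3.1 (Fixed couplings).** *Let $d=3$, and fix $0<\beta_s<\beta_n$, $0<|M|<1$ and $k\ge1$. The infimum of $\omega_k/\gamma$, over all $\gamma>0$ and all smooth traps with $D^2V\ge\gamma^2\mathbf I$, is zero.*

*Proof.* The traps of Theorem 3.1 allow $\gamma=c\varepsilon$, so $\omega_k/\gamma\to0$. The scaling $\phi_j\mapsto s^{-3/2}\phi_j(\cdot/s)$, $V\mapsto s^{-2}V(\cdot/s)$ multiplies both couplings by $s$. It multiplies $\omega_k$ and $\gamma$ by $s^{-2}$. Take $\tau=\beta_s/\beta_n$ and $s=\varepsilon\beta_n$. ∎

This covers the values $\beta_n=240.8$ and $\beta_s=7.5$ used in the experiments of [1].

**Remark 3.1 (Consequences for eigensolvers).** In Theorem 3.1, the nullspace of $\mathcal H_-$ has the conjectured dimension two. At tolerance $e^{-c/\varepsilon}$, however, its dimension is at least $k+2$. The whole-space version of the coercivity constant in [1, Section 3.4] is at most $\nu_1\le e^{-c/\varepsilon}$. If the precomputed $\mu_{-1}$ is too large by only $2e^{-c/\varepsilon}$, then $\mathcal H_-$ becomes negative definite on a $k$-dimensional space orthogonal to the exact nullspace.

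## 4. Lower bounds

In this section, we show that the exponential order in Theorem 3.1 is the worst possible.

**Theorem 4.1 (Lower bounds).** *Let $d\in\{2,3\}$, let $U$ be admissible, and fix $0<\tau\le1$ and $|M|<1$. In the family (1.2),*
$$
\omega_1\ge\nu_1\ge e^{-C/\varepsilon}.
$$
*If $d=3$ and either $M=0$ or $\tau=1$, then $\omega_1\ge\nu_1\ge c\varepsilon^2$.*

For the second statement we use two published results.

* The positive minimizer of the repulsive scalar Gross–Pitaevskii energy in a convex trap on $\mathbb R^3$ is log-concave [7, Proposition 2.2].
* There is an absolute constant $C$ such that every log-concave probability measure $\pi$ on $\mathbb R^d$ satisfies $\operatorname{Var}_\pi(\chi)\le C\int|\mathbf x|^2d\pi\int|\nabla\chi|^2d\pi$ for smooth $\chi$ [13, 14].

*Proof.* Normalize $\min U=0$. Let $\hat\phi_j=\phi_j/\|\phi_j\|$, let $\sigma_j$ be the second eigenvalue of $H_j$, and set $\sigma=\min(\sigma_1,\sigma_{-1},1)$. Define the convex set
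$$
Q=\{|x|<R/\varepsilon,\ |\mathbf y|<R\},
$$
where $R$ is large and independent of $\varepsilon$. The infimum of $V$ outside $Q$ tends to infinity with $R$.

**Step 1: $\nu_1\ge c\sigma$.** If $M=0$, then $H_0=H_1$ and there is nothing to prove. Let $M\ne0$. By Lemma 2.2, the mass outside $Q$ is at most $|M|/2$ for large $R$. So $|M|/2\le|Q|^{1/2}\|\rho_z\|$, which gives $\beta_s\|\rho_z\|^2\ge c$.

The function $b=\beta_s(\phi_1-\phi_{-1})^2$ satisfies $0\le b\le C_2$ and $b\rho\ge\frac12\beta_s\rho_z^2$. Hence $\int b\hat\phi_j^2\ge c$ for one of $j=\pm1$. Write $f=\alpha\hat\phi_j+f^\perp$ with $f^\perp\perp\hat\phi_j$. By (2.3), for any $t\in(0,1]$,
$$
\langle H_0f,f\rangle\ge\frac\sigma2\|f^\perp\|^2+t\Big(\frac c2|\alpha|^2-C_2\|f^\perp\|^2\Big).
$$
Taking $t=\min\{1,\sigma/(4C_2)\}$ gives $H_0\ge c\sigma$.

**Step 2: $\sigma\ge e^{-C/\varepsilon}$.** We compare ground state weights, as in [12]. Suppose $\sigma_j\le1$, and let $f=\chi\hat\phi_j$ be a real normalized eigenfunction for $\sigma_j$. By Lemma 2.2, $\int Vf^2\le\mu_j+1\le C$ and $\int V\hat\phi_j^2\le C$. For large $R$, both functions therefore have norm at most $\frac12$ outside $Q$. They are orthonormal, so for every real $\alpha$,
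$$
\int_Q\hat\phi_j^2(\chi-\alpha)^2\ge1+\alpha^2-\tfrac14(1+|\alpha|)^2\ge\tfrac12 .
$$

By Lemma 2.2, the potential of $H_j$ is uniformly bounded on the unit neighbourhood of $Q$. Harnack's inequality along chains of at most $C/\varepsilon$ balls gives $\sup_Q\phi_j\le e^{C/\varepsilon}\inf_Q\phi_j$. Let $\alpha$ be the mean of $\chi$ on $Q$. The Poincaré inequality on $Q$, whose diameter is at most $C/\varepsilon$, and (2.1) give
$$
\tfrac12\le C\varepsilon^{-2}e^{2C/\varepsilon}\int\hat\phi_j^2|\nabla\chi|^2=2C\varepsilon^{-2}e^{2C/\varepsilon}\sigma_j .
$$
Together with Step 1 and Lemma 2.1, this proves the first statement.

**Step 3: the endpoint cases.** If $\tau=1$, the energy (1.1) decouples. If $M=0$, then $\phi_1=\phi_{-1}$. In either case each $\phi_j$ minimizes a scalar Gross–Pitaevskii energy. So, for $d=3$, the probability density $\hat\phi_j^2$ is log-concave. Its second moment is at most $C\varepsilon^{-2}$ by Lemma 2.2. The variance inequality above and (2.1) give $\sigma_j\ge c\varepsilon^2$. Step 1 and Lemma 2.1 complete the proof. ∎

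## 5. Conclusion

For a magnetized antiferromagnetic condensate, the nullspace conjectured in [1] is correct, but uniform convexity of the trap does not keep it well separated from the remaining spectrum. In the family (1.2), with $d\in\{2,3\}$, $0<\beta_s<\beta_n$ and $0<|M|<1$, any prescribed number of positive eigenvalues can be exponentially small in the aspect ratio. None can be smaller than exponential. In 3D the phenomenon disappears at $M=0$ and at $\beta_s=\beta_n$.

Our constants are not explicit, and the exponents in Theorems 3.1 and 4.1 agree only up to a constant factor. The traps (3.8) have nearly harmonic cross-sections but are not harmonic. We leave open whether the phenomenon can occur in exactly harmonic traps, in one dimension, or for $\beta_s>\beta_n$.

## Appendix A. Supplement to the transverse problem

*Proof of Lemma 3.1.* We use convexity in the densities, as in [4, 7]. For every $R>0$,
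$$
\|v_j\|^2\le|B_R|^{1/2}\|v_j\|_{L^4}^2+R^{-2}\big\||\mathbf y|v_j\big\|^2 .
$$
Hence $\mathcal F_w(v)\ge\frac12\sum_j\langle hv_j,v_j\rangle-C$, uniformly for bounded data. The form domain of $h$ embeds compactly in $L^2\cap L^4$, so a minimizer exists. Taking absolute values, we may assume that it is nonnegative. Since $\mathcal F_w(0)=0$, it is bounded as claimed. It vanishes if $w\ge\max_j\lambda_j$, because then $\mathcal F_w>0$ away from zero.

A nonnegative minimizer $v$ satisfies $h_j[v]v_j=0$. If $v_j\ne0$, then $v_j$ is a nonnegative eigenfunction, so $0$ is the lowest eigenvalue of $h_j[v]$. If $v_j=0$, the second variation in this component gives $h_j[v]\ge0$. Thus (3.2) holds.

For any $v$ satisfying (3.2), expanding the quadratic form $q$ gives
$$
\mathcal F_w(u)-\mathcal F_w(v)=\sum_j\langle h_j[v]u_j,u_j\rangle+\frac12\int q(u^2-v^2).
$$
Since $q(r)\ge(1-\kappa)|r|^2$, this proves (3.3), uniqueness, and the characterization by (3.2).

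Let $v$ and $\tilde v$ be the minimizers for two sets of data in a bounded set. Adding the two instances of (3.3) gives
$$
(1-\kappa)\|v^2-\tilde v^2\|^2\le C\big(\|w-\tilde w\|_\infty+\max_j|\lambda_j-\tilde\lambda_j|\big).
$$
This is continuity in $L^2$. Continuity in $L^1$ follows from the uniform bound on $\int|\mathbf y|^2v_j^2$. The one-component case is identical. ∎
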